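\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Wh}{\widehat W}

\title{A short proof that the L2 regularized Corrected Projections Algorithm identifies the atoms present in a signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Corrected Projections Algorithm (CPA) assigns a presence parameter to each of $M$ dictionary atoms in $N$ dimensions. A theorem of Otazu says that if $k$ orthogonal, temporally uncorrelated atoms are present and $N>4k^2\log M$, then their average L2 regularized parameter exceeds that of every absent atom in magnitude. We give a short elementary proof for random dictionaries, with the same constant. An example shows that the coherence inequality in the original argument is false and that the theorem does not hold for arbitrary dictionaries. A separate argument extends the result to vanishing regularization, including the minimum norm solution.
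\end{abstract}

\section{Introduction}

A signal built from a few atoms of an overcomplete dictionary has many representations, and the sparse one is usually selected with an L1 penalty \cite{Don06}. CPA, introduced by Otazu and Leibold \cite{OL11}, first weights each atom by its correlation with the signal. Otazu \cite[Theorem 2]{Ota17} stated that after this weighting an L2 penalty separates present from absent atoms, provided that $N>4k^2\log M$.

The argument of \cite{Ota17} is the only earlier one that we know. It takes $M$ stationarity equations from \cite{OL11}, attaches a Lagrange multiplier to each, and bounds the absent parameters by means of the mutual coherence. It then applies a limit theorem for the coherence of a random dictionary \cite{CJ11}. The coherence bound is false, so that argument cannot simply be shortened.

Here we observe that all the presence parameters are values of a single quadratic form. We compare it with a form that does not depend on a given atom, and apply a Chernoff bound. Leaving out one observation is a classical device \cite{CW79}. It has been used to bound prediction error \cite{FW02,BE02}, as in our Step 3, and to control individual coordinates of regression estimates \cite{EK13,HX23}, as in our Step 2. We confine the comparison form to a ball, so that only one norm has to be estimated, rather than one for each atom.

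In section \ref{sec:cpa} we describe the problem and give the counterexample. In section \ref{sec:main} we prove the theorem, using no result from the literature. In section \ref{sec:min} we extend it to the minimum norm solution. The Appendix is needed only for that extension.

\section{Corrected Projections Algorithm}\label{sec:cpa}

\subsection{Problem statement}

The atoms are unit vectors $B_1,\dots,B_M\in\mathbb R^N$. Those indexed by $A=\{1,\dots,k\}$, with $1\le k<M$, are present. The signal and its CPA estimate are
\[
y(t)=\sum_{i\in A}A_i(t)B_i,\qquad \widehat y(t)=\sum_{j=1}^M\theta_j\,(B_j\cdot y(t))\,B_j .
\]
Brackets denote time averages, and $p_i=\langle A_i^2\rangle>0$ is the power of the $i$-th present atom. For $\lambda>0$, the \emph{regularized solution} $\Theta=(\theta_j)$ minimizes
\begin{equation}\label{cost}
\langle|y-\widehat y|^2\rangle+\lambda|\Theta|^2 .
\end{equation}
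Summing over time instead of averaging only rescales $\lambda$. As $\lambda\to0$, $\Theta$ converges to the \emph{minimum norm solution}, the shortest minimizer of the first term. We write $\overline\theta=k^{-1}\sum_{i\in A}\theta_i$.

\subsection{Mutual coherence does not guarantee separation}

Inequality (43) of \cite{Ota17} asserts that the minimum norm solution obeys $|\theta_j|\le k\mu|\overline\theta|$ for $j\notin A$, where $\mu=\max_{j\ne l}|B_j\cdot B_l|$. To test it, take $k=1$ and
\[
B_1=e_1,\qquad B_2=(7e_1+e_2)/\sqrt{50},\qquad B_3=(3e_1-e_2)/\sqrt{10},
\]
and complete the dictionary with the coordinate vectors $e_2,\dots,e_N$. Then $k\mu<1$, and $N>4\log M$ for all $N\ge11$. The added atoms are orthogonal to the signal and receive parameter zero. The reconstruction is exact when
\[
\theta_1+0.98\,\theta_2+0.9\,\theta_3=1,\qquad 0.14\,\theta_2=0.3\,\theta_3 .
\]
This line has direction $(-21,15,7)$, and its point closest to the origin is $(274,315,147)/715$. The absent atom $B_2$ therefore has the largest parameter. By continuity, the same happens for all small $\lambda>0$.

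The theorem must thus be read as a statement about random dictionaries and large $N$, the setting in which \cite{Ota17} derives its condition. In a \emph{random dictionary}, given the present atoms and their amplitudes, the absent atoms are independent and uniform on the unit sphere. \emph{With high probability} means with probability tending to $1$ as $N\to\infty$, uniformly over all admissible $k$, $M$ and powers.

\section{The L2 regularized solution identifies the atoms present}\label{sec:main}

\begin{theorem}\label{main}
Fix $\lambda>0$ and an upper bound $p$ for the powers. Suppose that the dictionary is random and that:
\begin{enumerate}
\item the present atoms are mutually orthogonal,
\item $\langle A_iA_l\rangle=0$ for distinct $i,l\in A$, and
\item $N>4k^2\log M$.
\end{enumerate}
Put $u=2\sqrt{(\log M)/N}$, so that $ku<1$. With high probability, the regularized solution satisfies
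\begin{equation}\label{goal}
\max_{j\notin A}|\theta_j|\le ku\,\overline\theta<\overline\theta .
\end{equation}
\end{theorem}

\begin{proof}
Choose coordinates with $B_i=e_i$ for $i\le k$. Let $\mathcal W$ be the space of $N$ by $N$ matrices whose last $N-k$ columns vanish. Write $W[b]=b^TWb$, and let $\|W\|$ be the Frobenius norm of $(W+W^T)/2$. A standard Gaussian vector factors as $g=|g|b$, with $b$ uniform on the sphere and independent of $|g|$. This gives
\begin{equation}\label{moment}
\E\,W[b]^2=\frac{\E\,W[g]^2}{\E|g|^4}=\frac{(\tr W)^2+2\|W\|^2}{N(N+2)} .
\end{equation}

\medskip\noindent\emph{Step 1: the parameters are values of one quadratic form.}
By assumption 2, the cost \eqref{cost} is $\sum_{i\le k}p_i|d_i|^2+\lambda|\Theta|^2$, where $d_i=e_i-\sum_j\theta_j(B_j\cdot e_i)B_j$. At the minimum, let $X\in\mathcal W$ have columns $p_id_i/\lambda$. The vanishing of the derivative in $\theta_j$ says that $\theta_j=X[B_j]$, and in particular $\tr X=k\overline\theta$. Define positive definite quadratic forms on $\mathcal W$ by
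\[
Q(W)=\sum_{i\le k}\Big(W_{ii}^2+\frac{\lambda}{p_i}|We_i|^2\Big),\qquad F(W)=Q(W)+\sum_{j>k}W[B_j]^2 .
\]
Take the scalar product of the definition of $d_i$ with $We_i$ and sum over $i$. The result is $\tr W=F(X,W)$ for all $W\in\mathcal W$, where $F(\cdot,\cdot)$ is the inner product associated with $F$. Hence $\tr X=F(X)>0$, and by Cauchy--Schwarz $\Wh=X/\tr X$ minimizes $F$ among matrices of trace one. Since $\theta_j=k\overline\theta\,\Wh[B_j]$, the conclusion fails only on the event
\[
\mathcal B=\Big\{\max_{j>k}|\Wh[B_j]|>u\Big\}.
\]
The trace one minimizer $W_0$ of $Q$ is diagonal and nonnegative, so $\|W_0\|\le1$. From $F(\Wh)\le F(W_0)$ and $Q(\Wh)\ge Q(W_0)$, and then from \eqref{moment} and the symmetry among absent atoms,
\begin{equation}\label{compare}
\sum_{j>k}\Wh[B_j]^2\le\sum_{j>k}W_0[B_j]^2,\qquad \E\,\Wh[B_j]^2\le\frac3{N(N+2)}\quad(j>k).
\end{equation}
Thus $\Prob(\mathcal B)\le3M/(4N\log M)$, which settles the case $M\le N$. From now on $M>N$.

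\medskip\noindent\emph{Step 2: a form of moderate norm is small on every absent atom.}
Put $\rho=4/(3u)>4/3$. For $j>k$, let $W_j$ minimize $F(W)-W[B_j]^2$ subject to $\tr W=1$ and $\|W\|\le\rho$. This matrix is independent of $B_j$. If $\|\Wh\|\le\rho$, then
\[
F(W_j)-W_j[B_j]^2\le F(\Wh)-\Wh[B_j]^2\le F(W_j)-\Wh[B_j]^2,
\]
so $|\Wh[B_j]|\le|W_j[B_j]|$.

Condition on $W_j$. The eigenvalues $s_a$ of its symmetric part satisfy $\sum s_a=1$ and $\sum s_a^2\le\rho^2$. Take $\tau=\pm0.3u$, so that $2|\tau|\rho=0.8$. Jensen's inequality in $|g|^2$, and the bound $-\log(1-x)\le x+\frac52x^2$ for $|x|\le0.8$, give
\[
\E\,e^{\tau NW_j[B_j]}\le\E\,e^{\tau W_j[g]}=\prod_a(1-2\tau s_a)^{-1/2}\le e^{\tau+5\tau^2\rho^2}\le e^{1.1}.
\]
Therefore $\Prob(|W_j[B_j]|>u)\le2e^{1.1}e^{-0.3Nu^2}\le7M^{-6/5}$. Summing over $j$,
\begin{equation}\label{reduction}
\Prob(\mathcal B)\le7M^{-1/5}+\Prob(\|\Wh\|>\rho).
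\end{equation}

\medskip\noindent\emph{Step 3: the norm is moderate.}
Suppose first that $M>N^5$. Let $\Gamma$ be the average over $j>k$ of the independent matrices $(B_j\otimes B_j)(B_j\otimes B_j)^T$. Each has Frobenius norm one, so $\E|\Gamma-\E\Gamma|_F^2\le1/(M-k)$, and $|\Gamma-\E\Gamma|_F\le N^{-9/4}$ with high probability. On this event, for every $W$, the average of $W[B_j]^2$ differs from \eqref{moment} by at most $N^{-9/4}\|W\|^2$. The first inequality in \eqref{compare} then gives $(2-o(1))\|\Wh\|^2\le2+o(1)$, so $\|\Wh\|<4/3<\rho$ for large $N$.

Suppose now that $M\le N^5$. Add an independent uniform atom $b$, let $W^+$ be the trace one minimizer of $F(W)+W[b]^2$, and put $D=W^+-\Wh$. Optimality gives $F(\Wh,D)=0$ and $F(W^+,D)=-W^+[b]D[b]$, so
\[
\frac\lambda p\,D[b]^2\le F(D)=-W^+[b]\,D[b].
\]
Hence $|\Wh[b]|\le(1+p/\lambda)|W^+[b]|$. Square this and take expectations, using \eqref{moment} on the left and \eqref{compare} for the enlarged dictionary on the right. We obtain $\E\|\Wh\|^2\le\frac32(1+p/\lambda)^2$. Since $\rho^2=4N/(9\log M)\to\infty$, Markov's inequality gives $\Prob(\|\Wh\|>\rho)\to0$. In both cases \eqref{reduction} tends to zero.
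\end{proof}

\section{The minimum norm solution also identifies the atoms present}\label{sec:min}

The theorem in \cite{Ota17} is stated for the regularized solution, while its argument works with the minimum norm solution. The size of $\lambda$ entered our proof only in the last paragraph. Replacing that paragraph covers this second reading as well. Below, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{uniform}
For a random dictionary satisfying assumptions 1--3, inequality \eqref{goal} holds with high probability uniformly in the choice of $\lambda>0$ and of the powers $p_i>0$. It also holds with high probability for the minimum norm solution.
\end{theorem}

\begin{proof}
Let $\lambda>0$. Only the range $N<M\le N^5$ remains. Consider the problem of Step 1 with $n\le N^5$ absent atoms $b_1,\dots,b_n$. Let $r$ and $v$ list the values on these atoms of the minimizer and of $W_0$, respectively. Take a $Q$-orthonormal basis $(V_a)$ of the traceless matrices in $\mathcal W$, and set $\Psi_{ja}=V_a[b_j]$. Then $F(W_0+\sum w_aV_a)=Q(W_0)+|w|^2+|v+\Psi w|^2$, so
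\[
r=Rv,\qquad R=(I+\Psi\Psi^T)^{-1}.
\]
The matrix $R$ does not depend on the basis. Put $\nu_n=\E\tr R$ and $\gamma_n=\exp\E\log R_{nn}$. We have $n-\nu_n\le kN$, since $\Psi$ has rank at most $kN$. Also $\nu_{n-1}\le\nu_n$, since the inverse of a principal block of a positive definite matrix is dominated by the same block of its inverse. In the Appendix we prove that
\begin{align}
\E|r|^2&\le C(\nu_n+N)/N^2,\label{energy}\\
\nu_n\log(1+s)&\le ns\gamma_n+CN\log N\qquad(s>0).\label{geometric}
\end{align}
Take $n=M-k+1$, so that $\Wh$ is the minimizer for $b_1,\dots,b_{n-1}$, and write $\nu=\nu_n$. If $\nu\le N(\log N)^{3/4}$, then \eqref{energy} for $n-1$ atoms gives $\Prob(\mathcal B)\le C(\nu+N)/(Nu)^2\to0$.

Otherwise, \eqref{geometric} with $s=e^{\sqrt{\log N}}$ gives $ns\gamma_n\ge\nu$ for large $N$. The variable $Y=nR_{nn}/\nu$ has mean one, so the positive variable $Y-\log Y$ has mean at most $1+\sqrt{\log N}$. By \eqref{energy} and symmetry, $\E r_n^2\le C\nu/(nN^2)$. Markov's inequality shows that, with high probability,
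\[
R_{nn}\ge N^{-0.05}\,\nu/n,\qquad |r_n|\le N^{-0.95}\sqrt{\nu/n}.
\]
Next, $r_n=R_{nn}\Wh[b_n]$. Indeed, if $v_n$ is replaced by $v_n-\Wh[b_n]$, the vector $w$ that is optimal for $n-1$ atoms has last residual zero and remains optimal for $n$ atoms. Thus $0=(Rv)_n-R_{nn}\Wh[b_n]$. As $n/\nu\le1+k\le\sqrt N$, we conclude that $\Wh[b_n]^2\le N^{-1.3}$ with high probability.

Conditionally on any $\Wh$ with $\|\Wh\|>\rho$, however, $\Wh[b_n]^2$ has mean at least $c/(N\log N)$ by \eqref{moment}. By \eqref{CW} below, it is then at most $N^{-1.3}$ with probability $o(1)$. Therefore $\Prob(\|\Wh\|>\rho)\to0$, and \eqref{reduction} proves the first claim.

Finally, let $\lambda\to0$. The condition $\max_{j\notin A}|\theta_j|>ku\overline\theta$ is open, so Fatou's lemma transfers our uniform bound on its probability to the minimum norm solution. That solution is a nonzero orthogonal projection of the indicator vector of $A$, which reconstructs the signal exactly. Hence $k\overline\theta=|\Theta|^2>0$, and \eqref{goal} follows.
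\end{proof}

\section{Discussion}

We have recovered the condition $N>4k^2\log M$ for all $k$ and $M$, including exponentially large dictionaries. Inequality \eqref{goal} is also the quantitative bound sought in \cite{Ota17}, with the coherence replaced by its asymptotic value $u$. The proof of Theorem \ref{main} uses only comparisons between minimizers, second moments and one Chernoff bound. Theorem \ref{uniform} takes more work, because a vanishing penalty no longer stabilizes the least squares problem when $M$ is close to $kN$.

As in \cite{Ota17}, the guarantee is asymptotic in $N$, and the present atoms are exactly orthogonal and uncorrelated. We have not treated noise or optimized the constant $4$.

\section{Appendix}

\subsection{Two standard inequalities}

Let $b$ be uniform on the sphere. L\'evy's inequality \cite{Led01} says that an $L$-Lipschitz function of $b$ differs from its median by more than $x$ with probability at most $2e^{-cNx^2/L^2}$.

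The Carbery--Wright inequality \cite[Theorem 8]{CW01} gives $\Prob(f(g)\le\varepsilon\,\E f(g))\le C\varepsilon^{1/4}$ for a nonnegative polynomial $f$ of degree four in a Gaussian vector $g$. Let $f\ne0$ be homogeneous. The event $|g|^4\le2\E|g|^4$ has probability at least $1/2$ and is independent of $b=g/|g|$, so
\begin{equation}\label{CW}
\Prob\big(f(b)\le\varepsilon\,\E f(b)\big)\le C\varepsilon^{1/4}.
\end{equation}

\subsection{Proof of inequality (\ref{energy})}

Choose the basis to contain the matrices $\sqrt{p_i/\lambda}\,e_ae_i^T$ with $i\le k<a$. Let $\Psi'$ consist of the corresponding columns of $\Psi$, with rows $\psi(b_j)^T$, and put $R'=(I+\Psi'\Psi'^T)^{-1}$. Fewer than $k^2\le N$ columns were dropped, so $R^2\preceq R\preceq R'$ and $\tr R'\le\tr R+N$.

Negating the last $N-k$ coordinates of $b_j$ preserves $v$ and the distribution of the atoms, and negates $R'_{jl}$ for $l\ne j$. Hence
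\begin{equation}\label{sign}
\E|r|^2\le\E\,v^TR'v=n\,\E\,R'_{nn}v_n^2 .
\end{equation}
Condition on $b_1,\dots,b_{n-1}$. Then $R'_{nn}=1/(1+h(b_n))$, where
\[
h(x)=\psi(x)^T\Big(I+\sum_{j<n}\psi(b_j)\psi(b_j)^T\Big)^{-1}\psi(x).
\]
This function is homogeneous of degree four. It is a nonnegative quadratic form in the first $k$ coordinates when the others are fixed. Write $b_n=g/|g|$, now with $g$ Gaussian of covariance $I/N$. Given the last $N-k$ coordinates, weighting by $e^{-sh(g)}$ leaves the first $k$ centered Gaussian and can only reduce their covariance. So $\E\,g_i^4e^{-sh(g)}\le3N^{-2}\E\,e^{-sh(g)}$ for $i\le k$. Integration over $s>0$ gives
\[
\E\frac{g_i^4}{1+h(g)}\le\frac3{N^2}\,\E\frac1{1+h(g)} .
\]
Outside an event of probability $Ce^{-cN}$ we have $1/2\le|g|^4\le2$. It follows that
\[
\E\,R'_{nn}(b_n\cdot e_i)^4\le CN^{-2}\,\E R'_{nn}+Ce^{-cN}.
\]
By convexity, $v_n^2\le\sum_{i\le k}(W_0)_{ii}(b_n\cdot e_i)^4$. Substituting in \eqref{sign}, and using $n\E R'_{nn}\le\nu_n+N$ and $n\le N^5$, proves \eqref{energy}.

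\subsection{Proof of inequality (\ref{geometric})}

We use the Cauchy--Binet expansion, as in volume sampling \cite{DW18}, and the factorization of a random determinant into distances, as in \cite{NV14}. For a positive random variable $Y$, put $\delta(Y)=\log\E Y-\E\log Y$. Concavity of the logarithm, with weights proportional to $\E Y_i$, gives $\delta(\sum Y_i)\le\max\delta(Y_i)$. Let $\Delta_J$ be the determinant of $I+\Psi\Psi^T$ with the rows and columns in $J$ deleted. We first show that
\begin{equation}\label{gap}
\delta(\Delta_J)\le CN\log N .
\end{equation}

Choose the basis so that the functions $V_a[b]$ are also orthogonal in $L^2$ of the sphere, and discard those that vanish identically. By Cauchy--Binet, $\Delta_J$ is $1$ plus a sum of squared minors of $\Psi$, so it suffices to treat one minor, of order $\ell\le kN$. Rescaling columns does not change $\delta$. We may therefore take its rows to be independent copies of a vector $\phi(b)$ of $\ell$ orthonormal quadratic forms.

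By Gram--Schmidt, the squared minor is a product of factors $|\Pi\phi(b)|^2$. Here $\Pi$ projects away from the preceding rows and almost surely has rank $i=\ell,\dots,1$ in turn. Condition on those rows and put $Z=|\Pi\phi(b)|/\sqrt i$, so that $\E Z^2=1$. By \eqref{moment}, a quadratic form of unit $L^2$ norm has $\|W\|\le N$ and is $2N$-Lipschitz on the sphere. Thus $Z$ is $2N/\sqrt i$-Lipschitz. L\'evy's inequality and $\E Z^2=1$ give $\E(Z-1)^4\le C(N/i)^2$, while \eqref{CW} and $\E Z^2=1$ give $\E\log^2Z\le C$. For $z>0$,
\[
z^2-1-\log z^2\le(z-1)^2(3+8|\log z|).
\]
Cauchy--Schwarz now yields $-\E\log Z^2\le CN/i$. The squared minor has mean $\ell!$, so summing over $i$ proves \eqref{gap}.

Put $\Delta=\Delta_\emptyset$. Jacobi's identity and Hadamard's inequality give $\Delta_J/\Delta=\det R_{JJ}\le\prod_{j\in J}R_{jj}$. Together with \eqref{gap}, this shows that
\[
\E\Delta_J\le\gamma_n^{|J|}\exp(\E\log\Delta+CN\log N).
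\]
The eigenvalues of $R$ lie in $[0,1]$, so
\[
(1+s)^{\tr R}\Delta\le\det(I+sR)\,\Delta=\sum_Js^{|J|}\Delta_J .
\]
Take logarithms and expectations, apply Jensen's inequality on the right, and cancel $\E\log\Delta$. This leaves $\nu_n\log(1+s)\le n\log(1+s\gamma_n)+CN\log N$, which implies \eqref{geometric}.

\end{document}
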